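\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\LinRegret}{LinRegret}
\DeclareMathOperator{\MisCov}{MisCov}
\DeclareMathOperator{\KL}{KL}

\title{Coverage of Universal-Portfolio Conformal Prediction\\ via a Binomial Doubling Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction (OCP) asks for intervals that miss a fraction $\alpha$ of an arbitrary data stream.
Liu, Dobriban, and Orabona showed that a bound on the linearized regret implies a bound on the miscoverage, and they proved a finite-time guarantee for a parameter-free method, UP-OCP.
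That guarantee rests on the regret theorem of Cover and Ordentlich for universal portfolios.
Here, we prove both coverage theorems at full strength and from first principles, in about one page.
The simplification lies in the analysis of UP-OCP, where one observation replaces the portfolio theorem: a coin of bias $k/T$ is no more likely to show $2k$ heads in $2T$ tosses than $k$ heads in $T$ tosses.
The proof needs no mixture over portfolios, Gamma function, or Stirling estimate, and it loses nothing in the constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction interval is useful only if we know how often it fails.
Conformal prediction controls this frequency for exchangeable data~\citep{vovk2005}, and Online Conformal Prediction (OCP) controls its time average for any data sequence~\citep{gibbs2021}.

More formally, in round $t$ a forecaster holds a point prediction $\hat Y_t$, chooses a radius $b_t$, and then sees the response $Y_t$.
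The interval $[\hat Y_t-b_t,\hat Y_t+b_t]$, which is empty when $b_t<0$, either contains $Y_t$ (a \emph{hit}) or does not (a \emph{miss}).
Let $N_T$ be the number of misses in the first $T$ rounds.
Given a level $\alpha\in(0,1)$, one wants to drive to zero the quantity
\[
\MisCov_T:=\left|\frac{N_T}{T}-\alpha\right|.
\]

\noindent\textbf{Related Work.}
\citet{gibbs2021} obtain coverage by subgradient descent, and \citet{podkopaev2024} remove its stepsize by using coin betting~\citep{orabona2016}.
Our source, \citet{liu2026a}, has two principal coverage theorems.
The first (their Theorem~3.1, which they call their main result) turns any linearized regret bound into a coverage bound.
The second (their Theorem~4.4) is an explicit bound for UP-OCP, the universal-portfolio method of their title.
The first now has a one-line proof, given by the same authors in \citet[Section~3]{liu2026b}.
The second has been extended to groups~\citep{bharti2026} and to several levels~\citep{liu2026b}, still by way of the regret of universal portfolios.

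That regret bound is due to \citet[Theorem~2]{cover1996}, and it is the hard step in the analysis of UP-OCP.
At its core is an inequality of \citet{davisson1981} for the estimator of \citet{kt1981}.
The proofs we know construct a matching between the factors of two products~\citep[see][]{csiszar2004} or maximize a ratio involving Gamma functions~\citep[see][]{orabona2019}.
The monotonicity argument of \citet{willems1995} loses a factor $2\sqrt T$, which for $T\ge4$ exceeds the factor $\sqrt{\pi(T+1)}$ allowed here.

\medskip
\noindent\textbf{Contributions.}
We address the following question:

\emph{Can the coverage theorems of \citet{liu2026a} be proved, with their constants, without the theory of universal portfolios?}

They can.
In Section~\ref{sec:regret}, we derive the general reduction from the sign of the subgradient.
This takes one line, as does the proof in \citet{liu2026b}, so we claim no real gain for that theorem.
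Our contribution is in Section~\ref{sec:up}, which treats UP-OCP.
We write its wealth as a ratio of two binomial coefficients, one for $T$ tosses and one for $2T$.
The sharp lower bound on the wealth then holds because \emph{adding an independent random variable cannot increase the largest atom of a distribution}.
The resulting inequality is the binary case of the one in \citet{davisson1981}, but we know of no earlier appearance of this proof.

\section{Notation and Problem Setup}
\label{sec:setup}

We follow the conventions of \citet{liu2026a}.

\medskip
\noindent\textbf{Notation.}
The Fenchel conjugate of $F:\R\to\R$ is $F^\star(z)=\sup_{u\in\R}(zu-F(u))$.
We set $0^0=1$ and $0\ln0=0$, and for $p\in[0,1]$ we write
$\KL(p\|\alpha)=p\ln\frac p\alpha+(1-p)\ln\frac{1-p}{1-\alpha}$.

\medskip
\noindent\textbf{Problem Setup.}
The score of round $t$ is $S_t=|Y_t-\hat Y_t|\ge0$, so the round is a miss exactly when $b_t<S_t$.
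The pinball loss $\ell_t(b)=\max\{(1-\alpha)(S_t-b),\,\alpha(b-S_t)\}$ has at $b_t$ the subgradient
\[
g_t=\begin{cases}-(1-\alpha)&\text{on a miss},\\ \alpha&\text{on a hit}.\end{cases}
\]
Thus $-\sum_{t=1}^Tg_t=N_T-\alpha T$, and $\MisCov_T=T^{-1}\bigl|\sum_{t=1}^Tg_t\bigr|$.
All statements below concern an individual sequence of scores, which may be chosen adversarially.

\section{Coverage from Linearized Regret}
\label{sec:regret}

In this section, we state the general reduction.
The linearized regret against $u\in\R$ is $\LinRegret_T(u)=\sum_{t=1}^Tg_t(b_t-u)$.
A bound on it confines the sum of the subgradients, and hence the miscoverage (proof in Appendix~\ref{app:reduction}).

\begin{theorem}[{\citealp[Theorem~3.1]{liu2026a}}]
\label{thm:reduction}
Let $b_1,\dots,b_T\in\R$ be the radii of any algorithm, and suppose that $F_T:\R\to\R$ satisfies $\LinRegret_T(u)\le F_T(u)$ for all $u\in\R$. Then
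\[
F_T^\star\left(-\sum_{t=1}^Tg_t\right)\le(1-\alpha)\sum_{t=1}^TS_t~.
\]
\end{theorem}

\section{A Direct Analysis of the Universal-Portfolio Strategy}
\label{sec:up}

We now turn to UP-OCP \citep[Algorithm~1]{liu2026a}.
It starts from $N_0=0$ and the \emph{wealth} $W_0=1$, and in round $t$ it sets
\begin{equation}
\label{eq:alg}
\lambda_t=\frac{N_{t-1}+\frac12}{t},\qquad
b_t=W_{t-1}\,\frac{\lambda_t-\alpha}{\alpha(1-\alpha)},\qquad
W_t=W_{t-1}\cdot
\begin{cases}
\lambda_t/\alpha&\text{on a miss},\\
(1-\lambda_t)/(1-\alpha)&\text{on a hit}.
\end{cases}
\end{equation}

\begin{remark}
The source also describes $\lambda_t$ as the mean of the $\mathrm{Beta}(\frac12,\frac12)$ law reweighted by $\lambda^{N_{t-1}}(1-\lambda)^{t-1-N_{t-1}}$.
The reweighted law is $\mathrm{Beta}(N_{t-1}+\frac12,\,t-N_{t-1}-\frac12)$, so the two descriptions agree.
We use only~\eqref{eq:alg}.
\end{remark}

\subsection{Coverage Guarantee for UP-OCP}

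The proof of the following theorem is in Appendix~\ref{app:up}.

\begin{theorem}[{Coverage of UP-OCP; \citealp[Theorem~4.4]{liu2026a}}]
\label{thm:up}
Fix $\alpha\in(0,1)$, $D>0$, and $q\ge0$, and suppose that $S_t\le Dt^q$ for all $t$.
For an integer $T\ge1$, put
\[
\varepsilon_T:=\frac1T\left[\ln\left(1+\frac{(1-\alpha)D(T+1)^{q+1}}{q+1}\right)+\frac12\ln\bigl(\pi(T+1)\bigr)\right].
\]
Then UP-OCP satisfies $\MisCov_T\le\frac23\varepsilon_T+\sqrt{2\alpha(1-\alpha)\varepsilon_T}$.
\end{theorem}

The source states the bound with $1$ in place of $\frac23$; its proof also gives $\frac23$ before a final rounding.

\medskip
\noindent\textbf{Comparison with the Previous Proof.}
We keep the plan of \citet{liu2026a}: the scores bound $W_T$ from above, while a large miscoverage would force $W_T$ to be large.
The work lies in the second claim.
To prove it, the source embeds the problem in a two-stock market, identifies~\eqref{eq:alg} with a mixture of constant portfolios through Beta integrals (their Appendix~G), and quotes the theorem of \citet{cover1996} to compare the mixture with the best portfolio.
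We instead multiply out~\eqref{eq:alg} and apply Lemma~\ref{lem:doubling}.
This removes the market, the mixture, and the quoted theorem together with its proof.

The last step is a standard Bernstein-type bound on $\KL$.
The source obtains it by splitting $\KL$ into two Bennett functions and quoting an inequality for each (their Lemma~F.1).
We prove it in one display, by applying directly to $\KL$ a use of Jensen's inequality that is familiar for the Bennett function~\citep[see, e.g.,][]{pollard2002}.
The only other outside result we need is Wallis's product, $\prod_{t\ge1}\bigl(1-\frac1{4t^2}\bigr)=\frac2\pi$, which supplies the $\pi$ in $\varepsilon_T$.

\section{Discussion}
\label{sec:discussion}

The coverage of UP-OCP can be read off its update rule.
The growth condition enters only through $\sum_tS_t$: for arbitrary nonnegative scores, the same proof gives Theorem~\ref{thm:up} with
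\[
T\varepsilon_T=\ln\Bigl(1+(1-\alpha)\sum_{t=1}^TS_t\Bigr)+\frac12\ln\Bigl(\pi\bigl(T+\tfrac12\bigr)\Bigr).
\]
The doubling step is sharp, since~\eqref{eq:lower} below is an equality when every round is a miss.
We have treated only coverage.
The regret bound for UP-OCP \citep[Theorem~4.3]{liu2026a} is a separate statement, which we neither use nor reprove.

\appendix

\section{Proof of Theorem~\ref{thm:reduction}}
\label{app:reduction}

\begin{proof}
The numbers $g_t$ and $b_t-S_t$ never have opposite signs. Since also $-g_t\le1-\alpha$ and $S_t\ge0$, every radius $b_t$ satisfies
\begin{equation}
\label{eq:sign}
-g_tb_t\le-g_tS_t\le(1-\alpha)S_t~.
\end{equation}
Hence $\bigl(-\sum_tg_t\bigr)u-F_T(u)\le-\sum_tg_tb_t\le(1-\alpha)\sum_tS_t$ for every $u$, which is the claim.
\end{proof}

The argument is unchanged if another subgradient is chosen when $b_t=S_t$.

\section{Proof of Theorem~\ref{thm:up}}
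\label{app:up}

We begin with the lemma that takes the place of the portfolio regret bound.

\begin{lemma}[Doubling]
\label{lem:doubling}
Let $k,m\ge0$ be integers with $T=k+m\ge1$, and let $p=k/T$. Then
\[
\binom Tk\Big/\binom{2T}{2k}\ \ge\ p^k(1-p)^m~.
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be independent $\mathrm{Binomial}(T,p)$ variables.
A most likely value of $X$ is $k$: indeed, $\P(X=j)$ is proportional to $\frac{k^j}{j!}\cdot\frac{m^{T-j}}{(T-j)!}$, and $\frac{n^i}{i!}=\frac n1\cdot\frac n2\cdots\frac ni$ is largest at $i=n$.
Conditioning on $X'$, we therefore get
\[
\binom{2T}{2k}p^{2k}(1-p)^{2m}=\P(X=2k-X')\le\P(X=k)=\binom Tkp^k(1-p)^m~.
\]
Divide by $\binom{2T}{2k}p^k(1-p)^m>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Suppose that the first $T$ rounds contain $k$ misses and $m$ hits.
Write $p=k/T$, $\delta=|p-\alpha|=\MisCov_T$, and $v=\alpha(1-\alpha)$.

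\medskip
\noindent\textbf{The wealth as a sum.}
In both cases of~\eqref{eq:alg}, $W_t-W_{t-1}=-g_tb_t$.
So, by~\eqref{eq:sign} and $\sum_{t=1}^Tt^q\le\int_0^{T+1}x^q\,\mathrm dx$,
\begin{equation}
\label{eq:upper}
W_T\le1+(1-\alpha)\sum_{t=1}^TS_t\le1+\frac{(1-\alpha)D(T+1)^{q+1}}{q+1}~.
\end{equation}

\noindent\textbf{The wealth as a product.}
Round $t$ multiplies the wealth by $\frac{i-1/2}{\alpha t}$ if it is the $i$th miss, and by $\frac{j-1/2}{(1-\alpha)t}$ if it is the $j$th hit.
Let $a_T=4^{-T}\binom{2T}T=\prod_{t=1}^T\frac{2t-1}{2t}$.
Using $\prod_{i=1}^n(i-\frac12)=\frac{(2n)!}{4^n\,n!}$ and then Lemma~\ref{lem:doubling},
\begin{equation}
\label{eq:lower}
W_T=\frac{(2k)!\,(2m)!}{4^T\,k!\,m!\,T!\;\alpha^k(1-\alpha)^m}
=a_T\,\frac{\binom Tk\big/\binom{2T}{2k}}{\alpha^k(1-\alpha)^m}
\ge a_T\,e^{T\KL(p\|\alpha)}~.
\end{equation}
By Wallis's product, $(2T+1)a_T^2=\prod_{t=1}^T\bigl(1-\frac1{4t^2}\bigr)\ge\frac2\pi$, that is, $1/a_T\le\sqrt{\pi(T+1/2)}$.
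Comparing~\eqref{eq:upper} with~\eqref{eq:lower} now gives $\KL(p\|\alpha)\le\varepsilon_T$.

\medskip
\noindent\textbf{From $\KL$ to miscoverage.}
The derivative of $x\mapsto p\ln x+(1-p)\ln(1-x)$ is $\frac{p-x}{x(1-x)}$.
At $x=\alpha+s(p-\alpha)$ with $s\in[0,1]$, we have $x(1-x)\le v+s\delta$, because $x(1-x)$ is $1$-Lipschitz on $[0,1]$.
Hence,
\[
\varepsilon_T\ge\KL(p\|\alpha)=\int_\alpha^p\frac{p-x}{x(1-x)}\,\mathrm dx
\ge\frac{\delta^2}2\int_0^1\frac{2(1-s)}{v+s\delta}\,\mathrm ds
\ge\frac{\delta^2}{2(v+\delta/3)}~,
\]
where the last step is Jensen's inequality for the density $2(1-s)$, whose mean is $\frac13$.
Thus $\delta\bigl(\delta-\frac23\varepsilon_T\bigr)\le2v\varepsilon_T$.
The two factors on the left cannot both exceed $\sqrt{2v\varepsilon_T}$, so $\delta\le\frac23\varepsilon_T+\sqrt{2v\varepsilon_T}$.
\end{proof}

\end{document}
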